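# Discretized Dynamic Programming over Long Horizons: Error Bounds for Almost Every Noncollapsing System with Many Disturbance Values

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the disturbance is discrete and the dynamics separate nearby states, error bounds for discretized dynamic programming grow exponentially with the horizon. For the average cost, discretization need not converge at all. We show that this behavior is exceptional among stationary Lipschitz systems with a compact state space, finitely many controls, noncollapsing (for instance bi-Lipschitz) maps, and a disturbance spread over sufficiently many values. The number of values needed depends on the desired order $\beta<1$, but not on the horizon or the mesh. For almost every small $C^r$ perturbation of such a system, and a fixed sequence of quasi-uniform grids, the value error and the loss of the computed control law are $O(H^2\delta^\beta)$ at mesh $\delta$ and horizon $H$. The optimal reward per stage also has a Hölder continuous limit. If this limit is independent of the initial state for every reward, the error per stage is $O(\delta^\beta)$ uniformly in the horizon, the average cost problem included. No transition density, minorization, or contraction is assumed.**

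## I. Introduction

Bertsekas [4] proved that dynamic programming on a grid converges for Lipschitz problems with finitely many disturbance values. His finite horizon constants can grow like $L^N$, where $L$ is the Lipschitz constant of the system and $N$ is the number of stages. For discounted problems he gave no rate, and he did not treat the average cost. The question remains whether a fine grid can be trusted over a long horizon.

In the worst case it cannot. For a discount factor $c$ with $cL>1$, the value function may have Hölder exponent only $\log(1/c)/\log L$, which vanishes as $c\to1$ [11]. The known positive results rest on smoothing or contraction. Chow and Tsitsiklis [7] assume Lipschitz transition densities, and Harder and Peitz [11] add Gaussian noise. The average cost results of Dufour and Prieto-Rumeau [9], Saldi, Yüksel, and Linder [20], and Kara and Yüksel [15] use densities, minorization, or Wasserstein contraction. Belomestny [3] allows a moving atom but assumes nonexpansive transitions. None of these gives a rate uniform in the horizon for expanding systems with the purely discrete disturbances of [4].

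This paper obtains such a rate for typical systems. We start from any noncollapsing system with finitely many controls and sufficiently many disturbance values, none of them too likely. We perturb its maps once, by an arbitrarily small random amount. Each transition law still has finitely many atoms. Nevertheless, with probability one, the dynamic programming operator and all its discretizations on a given sequence of grids halve a certain measure of roughness, up to a lower order term (Proposition 1). Error bounds polynomial in the horizon follow. Under a qualitative connectivity condition, the error per stage is bounded independently of the horizon (Propositions 2 and 3).

The closest results outside control concern randomly iterated maps, for which the operator is linear. Finiteness of the set of ergodic stationary laws, or a spectral gap, is known for absolutely continuous noise [1], for mostly contracting maps [2], for volume preserving maps that are coexpanding on average [8], and for certain algebraic group actions [6]. Here the maps may be dissipative or expanding, and the operator contains a maximization.

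Several tools are borrowed. Our use of "almost every" follows the idea of prevalence [13]. Proposition 1 is an inequality of Doeblin–Fortet type [14], in a seminorm related to Keller's generalized variation [16]. Its proof uses the trace method [10], and the idea from [5], [18] that random weights on a graph without small dense subgraphs give a matrix of small norm. The passage from compactness to a limit value follows [17], [19].

The required number of disturbance values is large and has not been optimized. We do not estimate the system-dependent constant in the error bounds, and we do not treat continuous control sets.

## II. Discretization Procedure and Assumptions

The state space $S$ is either a compact subset of $[0,1]^n$ or the flat torus $\mathbb R^n/\mathbb Z^n$. Distance is written $|x-x'|$, and balls are closed. The control set $U$ is finite. Under control $u$, the state moves from $x$ to $f_{uw}(x)$ with probability $p_w(x,u)$, $w=1,\dots,I$. The expected reward for the stage is $g(x,u)$ and, as in [4], we maximize. Define

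$$P_uV(x)=\sum_{w=1}^I p_w(x,u)V(f_{uw}(x)),$$

$$TV=\max_u\,[g(\cdot,u)+P_uV],\qquad RV=\max_uP_uV. \tag{1}$$

For a control law $\mu$, the operator $T_\mu$ is obtained by taking $u=\mu(x)$ in place of the maximum in $T$. We write $\|V\|$ for the sup-norm and $\operatorname{osc}V=\sup V-\inf V$.

The optimal value function $J$ and the horizon $H$ are as follows.

- For $N$ stages, $J=J^N=T^N0$ and $H=N$.
- For a discount factor $c\in(0,1)$, $J=J_c$ solves $J_c=T(cJ_c)$, and $H=1/(1-c)$.

### Discretization Procedure

Let $\delta_m=2^{-m}$. For each $m\ge1$ fix a finite grid $G_m\subset S$ and a map $\pi_m:S\to G_m$ that is the identity on $G_m$ and satisfies $|x-\pi_mx|\le\delta_m$. The procedure of [4] replaces $T$ by

$$T_mV=(TV)\circ\pi_m. \tag{2}$$

It yields a piecewise constant function $\hat J$. It also yields a control law, which applies at $x$ the control that attains the maximum at $\pi_mx$. The value of this law in the original system is denoted by $\tilde J$. We allow $m=\infty$, with $\delta_\infty=0$, $\pi_\infty$ the identity, and $T_\infty=T$.

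### Perturbation of the System

Fix nominal maps $f^0_{uw}$, an integer $r\ge1$, and $\sigma\in(0,1]$. Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals one on $[0,2]$ and zero on $[3,\infty)$. Put

$$f_{uw}(x)=f^0_{uw}(x)+\sigma\sum_{l\ge3}\delta_l^{\,r+1}\sum_{z\in G_l}\xi_{uwlz}\,\psi(|x-z|/\delta_l), \tag{3}$$

where the coefficients $\xi_{uwlz}$ are independent and uniform on $[-1,1]^n$. We call $l$ the *level* of a coefficient.

The coefficients are drawn once and are known to the controller. The same maps are used at every stage, so (3) selects a system and adds no noise to its operation. "Almost surely" always refers to this selection.

### Assumptions A

There is an integer $L\ge2$ for which the following hold.

*Assumption A.1:* For every choice of the coefficients, each $f_{uw}$ maps $S$ into $S$ and is $L$-Lipschitz. It is also *noncollapsing*: the inverse image of any ball can be covered by $L$ balls of the same radius.

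*Assumption A.2:* We have $p_w(x,u)\le L/I$ and $\sum_w|p_w(x,u)-p_w(x',u)|\le L|x-x'|$.

*Assumption A.3:* Distinct points of $G_m$ are at least $\delta_m/L$ apart.

A reward $g$ is *admissible* if it takes values in $[0,1]$ and is 1-Lipschitz in $x$. Any Lipschitz reward becomes admissible after an affine change of scale.

By A.3 the perturbation in (3) has $C^r$ norm $O(\sigma)$. Suppose the nominal maps are bi-Lipschitz with a common constant and send $S$ into its interior. Then A.1 holds for small $\sigma$, with $L$ determined by that constant and $n$. The same is true for $C^1$ maps of the torus whose derivatives and inverse derivatives have a common bound.

Fix $\beta\in(0,1)$. The letter $C$ denotes constants depending only on $n,r,L,\beta$. **They do not depend on $I$, $|U|$, or $\sigma$.** The letter $M$ denotes finite constants that may depend on the selected system and the sequence of grids, but not on $m$, $g$, $N$, or $c$. Both may change from line to line.

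A set is *$s$-separated* if its points are more than $s$ apart. A ball of radius $ts$ contains at most $(2t+1)^n$ such points. We use this bound without comment, as well as the corresponding bounds for the grids, such as $|G_m|\le C2^{nm}$.

## III. Regularity of the Cost-to-Go Functions

Put $q=2n/(1-\beta)$ and $\gamma=1-\beta-n/q>0$. For a bounded function $V$ and $0<s\le1$, define

$$\operatorname{var}_sV=\sup\Big(\sum_j|V(x_j)-V(x_j')|^q\Big)^{1/q}.$$

The supremum is over $s$-separated families $(x_j)$ in $S$ and points $x_j'\in S$ with $|x_j-x_j'|\le s$. Let

$$[V]_m=\sup\{s^{-\beta}\operatorname{var}_sV:\ 0<s\le1,\ s\ge\delta_m\}.$$

Let $\mathcal B_m$ be the space of bounded functions with $V=V\circ\pi_m$ and $[V]_m<\infty$. Taking a single pair of points gives

$$|V(x)-V(x')|\le([V]_m+\operatorname{osc}V)(|x-x'|+\delta_m)^\beta. \tag{4}$$

*Proposition 1:* There is a constant $C_0=C_0(n,r,L,\beta)$ with the following property. Let Assumptions A hold, and let

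$$I\ge(2|U|)^{C_0}. \tag{5}$$

Then almost surely there is an $M$ such that, for all $m\le\infty$, all $V\in\mathcal B_m$, and all admissible $g$,

$$[T_mV]_m\le\tfrac12[V]_m+M(1+\operatorname{osc}V). \tag{6}$$

The proof needs three lemmas. The first shows that the transitions of a typical system form no small, densely connected clusters. The other two deduce that its discretized transition matrices are close to smoothing matrices. In the lemmas we fix a control and omit it from the notation. Put $b=2r+2$.

A *link* is a pair $(x,w)$. Its *label* is $w$, its *origin* is $x$, and its two *ends* are $x$ and $f_w(x)$. A nonempty set of links is *$(k,s)$-dense* if, for every end $y$ of one of its links, it contains $k$ links with distinct labels, each having an end within distance $s$ of $y$.

*Lemma 1:* There is an integer $k_0=k_0(n,r,L)$ such that, almost surely, for all large $m$ there is no $(k_0,\delta_m)$-dense set of at most $m^2$ links.

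*Proof:* Let $\mathcal E(l,\nu)$ be the event that there exist a set $Y\subset G_{bl}$ of at most $\nu$ points and $4\nu$ links $(x_j,w_j)$ with origins in $Y$ such that:

1. links with equal labels have origins more than $4\delta_l$ apart;
2. every $f_{w_j}(x_j)$ is within $2(L+1)\delta_{bl}$ of $Y$.

Fix $Y$ and links satisfying the first condition. Assign to link $j$ the level $l$ coefficient with label $w_j$ and center $\pi_lx_j$. Its bump equals one at $x_j$ and vanishes at the other origins with that label.

Given all unassigned coefficients, the points $f_{w_j}(x_j)$ are therefore independent and uniform on cubes of side $2\sigma2^{-bl/2}$. Each satisfies the second condition with probability at most $C\nu\sigma^{-n}2^{-nbl/2}$. Counting the choices of $Y$ and of the links gives

$$\Pr\mathcal E(l,\nu)\le(C2^{nbl})^\nu(\nu I)^{4\nu}\big(C\nu\sigma^{-n}2^{-nbl/2}\big)^{4\nu}\le\big(C\nu^8I^4\sigma^{-4n}2^{-nbl}\big)^\nu.$$

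By the Borel–Cantelli lemma, almost surely none of the events $\mathcal E(l,\nu)$ with $1\le\nu\le l^5$ occurs once $l$ is large.

Now suppose that a dense set as in the statement exists, and let $Y_0$ be its set of ends. We look for two scales at which $Y_0$ has comparable size. Let $\nu(l)$ be the largest size of a $\delta_l$-separated subset of $Y_0$. Choose the integer $t$ with $b^{2t}\le m<b^{2t+2}$. For large $m$,

$$1\le\nu(l)\le2m^2\le b^{5t}.$$

Hence some $l\in\{b^t,b^{t+1},\dots,b^{2t-1}\}$ satisfies $\nu(bl)\le b^5\nu(l)$. Put $\nu=\nu(bl)$, so that $\nu\le l^5$.

Take $\nu(l)$ points of $Y_0$ that are $\delta_l$-separated, and call them anchors. For each anchor, list $k_0$ links with distinct labels and an end within $\delta_m\le\delta_l$ of it. Two entries of the combined list *conflict* if they have the same label and origins within $8\delta_l$.

An entry that conflicts with $(x,w)$ has its anchor within $(8L+1)\delta_l$ of $x$ or of $f_w(x)$. Each anchor supplies at most one entry with label $w$. Thus an entry conflicts with at most $C_1=C_1(n,L)$ entries, itself included. If $k_0\ge4C_1b^5$, a greedy choice gives $4\nu$ entries without conflicts.

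Let $Y$ be the image under $\pi_{bl}$ of a maximal $\delta_{bl}$-separated subset of $Y_0$. Then $|Y|\le\nu$, and every point of $Y_0$ is within $2\delta_{bl}$ of $Y$. Move each chosen origin to a nearest point of $Y$. The resulting links satisfy both conditions, so $\mathcal E(l,\nu)$ occurs. This is impossible for large $m$, since $l\ge b^t\to\infty$. Q.E.D.

Below, $\|\cdot\|_p$ denotes the $\ell^p$ norm of a vector or the induced norm of a matrix.

*Lemma 2:* Partition the rows and the columns of an $n_0\times n_0$ matrix into groups. Let $\Gamma$ be a bipartite multigraph joining row groups to column groups, with degrees at most $\Delta$. Suppose that every nonempty set of at most $t$ edges has a vertex that meets between one and $k$ of them.

For each edge $e$, let $X_e$ be a random matrix supported on the block determined by $e$. Suppose the $X_e$ are independent, with mean zero and $\|X_e\|_2\le1$. Then $X=\sum_eX_e$ satisfies

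$$E\|X\|_2^{2t}\le n_0(C_*k\Delta)^t,$$

where $C_*$ is an absolute constant.

*Proof:* We have $\|X\|_2^{2t}\le\operatorname{tr}(XX^{\mathsf T})^t$. Expand the trace over closed walks of length $2t$ that start at a row group $v_0$. Each term is at most the size of $v_0$ in absolute value. Its mean is zero if some edge is used exactly once. It thus suffices to show that at most $(C_*k\Delta)^t$ closed walks from $v_0$ use each of their edges at least twice.

The edges of such a walk form a connected set $F$ of size $\ell\le t$. Orient $F$ by repeatedly removing a vertex of degree at most $k$ and directing its remaining edges away from it. Every outdegree is then at most $k$.

Let $d_v$ be the indegree of $v$, and give each edge entering $v$ the weight $d_v^{-1/2}$. For vectors $a,a'$ indexed by the vertices, the Cauchy–Schwarz inequality gives

$$\sum_{e:\,v'\to v}|a_{v'}|\,|a'_v|\,d_v^{-1/2}\le\sqrt k\,\|a\|_2\|a'\|_2.$$

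So the symmetric weighted adjacency matrix of $F$ has norm at most $2\sqrt k$. The closed walks of length $2t$ from $v_0$ in $F$ therefore have total weight at most $(4k)^t$.

A walk that uses every edge of $F$ at least twice has weight at least $\Delta^{-(t-\ell)}\prod_vd_v^{-d_v}$. Since $d^d\le3^dd!$, the number of such walks is at most

$$(4k)^t\Delta^{t-\ell}3^\ell\prod_vd_v!. \tag{7}$$

The product in (7) counts the ways to order the incoming edges at every vertex. We bound its sum over $F$ by encoding $F$ together with its orientation and these orderings.

Give the edges of $\Gamma$ at each vertex names in $\{1,\dots,\Delta\}$. Choose a spanning tree of $F$ rooted at $v_0$. Starting from $v_0$, process the vertices in the order in which they are announced as children. At each vertex write the following record.

1. Go through the incoming edges in order. For the tree edge to the parent, write a star. For any other edge, write its name and a mark saying whether it is a tree edge to a child.
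2. Write the names of the outgoing tree edges to children, with a third mark.
3. Write a separator.

The records determine $F$, its orientation, and the orderings. Each edge is named exactly once: a tree edge at the parent, and any other edge at its head. The remaining symbols form a word of length at most $3\ell+1$ in five letters. The sum of $\prod_vd_v!$ over all $F$ of size $\ell$ is thus at most $5^{3\ell+2}\Delta^\ell$. Summing (7) over $F$ and over $\ell\le t$ completes the proof. Q.E.D.

The transition matrix of the discretized system on $G_i$ is

$$K_i(x,y)=\sum_wp_w(x)\,\mathbf 1\{\pi_if_w(x)=y\}.$$

*Lemma 3:* Almost surely, for all large $i$ there is a stochastic matrix $\bar K_i$ with column sums at most $C$ such that

$$\|K_i-\bar K_i\|_2\le CI^{-1/2} \tag{8}$$

and, whenever $|x-x'|\le\delta_i^{1/2}$,

$$\sum_y|\bar K_i(x,y)-\bar K_i(x',y)|\le C\sigma^{-1}\delta_i^{-1/2}|x-x'|. \tag{9}$$

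*Proof:* Let $l=\lfloor i/b\rfloor$, and let $\mathcal F$ be the $\sigma$-field of the coefficients at all levels other than $l$. Set $\bar K_i=E[K_i\mid\mathcal F]$.

Let $A_w$ be the term of $K_i$ with label $w$. Its row sums are at most $L/I$. By A.1 and A.3 its column sums are at most $C/I$. This proves the claim about the column sums of $\bar K_i$. It also shows that every submatrix of $A_w-E[A_w\mid\mathcal F]$ has 2-norm at most $C/I$.

If $|x-x'|\le\delta_i^{1/2}\le\delta_l$, the level $l$ bump centered at $\pi_lx$ equals one at both points. Fix all coefficients except the one that multiplies this bump in $f_w$. Then $f_w(x)$ and $f_w(x')$ are uniform on two cubes of side at least $2\sigma\delta_i^{1/2}$, which differ by a translation of length at most $L|x-x'|$. This bounds the total variation distance between their laws, and with A.2 it gives (9).

To prove (8), group the points of $G_i$ by their images under $\pi_l$. Let $\bar f_w$ be $f_w$ with its level $l$ coefficients set to zero. It is $\mathcal F$-measurable, and $|f_w-\bar f_w|\le C\delta_l$. There is thus a constant $C_2\ge4$ such that the $(z,z')$ block of $A_w$ can be nonzero only if

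$$|z'-\bar f_w(z)|\le C_2\delta_l. \tag{10}$$

Color $G_l$ with at most $C$ colors so that each color class is $2C_2\delta_l$-separated. By the triangle inequality, it suffices to prove (8) for the rows of one color and the columns of one color.

Fix these two colors. For each row group $z$ and label $w$, at most one column group $z'$ satisfies (10). If there is one, join $z$ to $z'$ by an edge labeled $w$. Attach to this edge the $(z,z')$ block of $A_w-E[A_w\mid\mathcal F]$.

The graph is $\mathcal F$-measurable. Given $\mathcal F$, the attached matrices have mean zero. They are also independent, because the matrix for $(z,w)$ involves only coefficients with label $w$ and center within $4\delta_l$ of $z$. By A.1 applied to $\bar f_w$, each vertex meets at most a constant number $C_3$ of edges with any one label. Its degree is thus at most $\Delta=C_3I$.

Suppose that some nonempty set of at most $i$ edges has degree greater than $C_3k_0$ at each of its vertices. Each of these vertices then meets at least $k_0$ labels. By (10), the corresponding links $(z,w)$ form a $(k_0,C\delta_l)$-dense set. With $m=\lfloor l/2\rfloor$ we have $C\delta_l\le\delta_m$ and $i\le m^2$ for large $i$. By Lemma 1, almost surely this occurs for only finitely many $i$.

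The event that there is no such set of edges belongs to $\mathcal F$. On this event apply Lemma 2 conditionally, with $t=i$, $k=C_3k_0$, and $n_0\le C2^{ni}$. By Markov's inequality, for a suitable $C$ the sum of the attached matrices has norm at most $CI^{-1}\sqrt\Delta\le CI^{-1/2}$, except with probability $O(2^{-i})$. The Borel–Cantelli lemma gives (8). Q.E.D.

*Proof of Proposition 1:* Assume that the conclusion of Lemma 3 holds for every control. The rest of the argument is deterministic.

The seminorm of a maximum of functions is at most the sum of their seminorms. An $s$-separated set has at most $Cs^{-n}$ points, and $s^{1-n/q}\le s^\beta$. Hence $[g(\cdot,u)\circ\pi_m]_m\le C$. It therefore suffices to prove, for each $P=P_u$, that

$$[(PV)\circ\pi_m]_m\le\frac1{2|U|}[V]_m+M\operatorname{osc}V. \tag{11}$$

Write $\omega=\operatorname{osc}V$, and subtract a constant from $V$ so that $\|V\|\le\omega$. Let $D\ge5L+2$ be a number to be chosen at the end.

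The scales $s\ge s_0$ contribute at most $Cs_0^{-1}\omega$ to the left side of (11). So let $\delta_m\le s<s_0$. Here $s_0$ will be small in terms of $D$ and the system, independently of $m$ and $V$.

Let $i$ be the smaller of $m$ and the first integer $i'$ with $\delta_{i'}\le s/D$. Then $s/(2D)\le\delta_i\le s$, and Lemma 3 applies to $i$ if $s_0$ is small. Take pairs $(x_j,x_j')$ as in the definition of $\operatorname{var}_s$, and put

$$y_j=\pi_i\pi_mx_j,\qquad y_j'=\pi_i\pi_mx_j'.$$

These points are within $3s$ of $x_j$ and within $5s$ of each other.

We use two counting facts.

(a) If $a_j\in S$ and $|a_j-x_j|\le3s$, then a ball of radius $ts$, $t\ge1$, contains $f_w(a_j)$ for at most $Ct^n$ indices $j$. This follows from A.1.

(b) Let $\delta_m\le s'\le1$. Suppose that $|a_j-a_j'|\le s'$ and that each ball of radius $s'$ contains $a_j$ for at most $\kappa$ indices. Then

$$\|(V(a_j)-V(a_j'))_j\|_q\le\kappa^{1/q}(s')^\beta[V]_m,$$

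because the $a_j$ can be split into $\kappa$ families that are $s'$-separated.

*Step 1: Passage to the grid.* We claim that

$$\|(PV(\pi_mx_j)-K_iV(y_j))_j\|_q\le Cs^\beta(D^{-\beta}[V]_m+\omega), \tag{12}$$

and likewise for the primed points.

If $i=m$, the left side is zero. Otherwise, the change in the probabilities contributes at most $Ls\omega$ to each coordinate, and hence at most $Cs^\beta\omega$ to the norm. The successors $f_w(\pi_mx_j)$ and $\pi_if_w(y_j)$ are within $s'=(L+1)\delta_i\le(L+1)s/D$ of each other. Apply (a) and (b) for each $w$, and sum using $p_w\le L/I$. This gives (12).

*Step 2: The smooth part of $V$.* Let $\rho=Ds$, with $s_0$ so small that $4\rho\le1$. Let $Z$ be a maximal $\rho$-separated subset of $S$, and set

$$\phi_z(x)=\frac{(2\rho-|x-z|)_+}{\sum_{z'\in Z}(2\rho-|x-z'|)_+},\qquad V^\flat=\sum_{z\in Z}V(z)\phi_z.$$

The denominator is at least $\rho$, so each $\phi_z$ is $C/\rho$-Lipschitz. Let $o_z$ be the supremum of $|V(x)-V(z)|$ over $|x-z|\le4\rho$. Fact (b) gives $\|(o_z)\|_q\le C\rho^\beta[V]_m$.

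If $z$ is a point of $Z$ nearest to $x$, and $|x-x'|\le\rho$, then

$$|V^\flat(x)-V^\flat(x')|\le C\frac{|x-x'|}{\rho}\,o_z,\qquad|V(x)-V^\flat(x)|\le2o_z. \tag{13}$$

The points $\pi_if_w(y_j)$ and $\pi_if_w(y_j')$ are at most $(5L+2)s\le\rho$ apart. By (a), a given $z$ is nearest to the first of them for at most $CD^n$ indices. We treat the change in the probabilities as in Step 1 and use $D^{-1}D^{n/q}D^\beta=D^{-\gamma}$. The result is

$$\|(K_iV^\flat(y_j)-K_iV^\flat(y_j'))_j\|_q\le Cs^\beta(D^{-\gamma}[V]_m+\omega). \tag{14}$$

*Step 3: The rough part of $V$.* Let $V^\sharp$ be the restriction of $V-V^\flat$ to $G_i$. A point of $Z$ is nearest to at most $C(\rho/\delta_i)^n\le CD^{2n}$ grid points. By (13),

$$\|V^\sharp\|_q\le CD^{2n/q}\rho^\beta[V]_m\le CD^2s^\beta[V]_m.$$

Since $\|K_i-\bar K_i\|_\infty\le2$, the Riesz–Thorin theorem and (8) give $\|K_i-\bar K_i\|_q\le CI^{-1/q}$. Each grid point occurs at most $C$ times among the $y_j$ and $y_j'$.

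Now consider the matrix with rows $\bar K_i(y_j,\cdot)-\bar K_i(y_j',\cdot)$. Its absolute column sums are at most $C$. For small $s_0$ we have $5s\le\delta_i^{1/2}$, so by (9) its absolute row sums are at most $C\sigma^{-1}(Ds)^{1/2}$. By interpolation, its $q$-norm is at most $I^{-1/q}$ when $s_0$ is small enough. Therefore

$$\|(K_iV^\sharp(y_j)-K_iV^\sharp(y_j'))_j\|_q\le CD^2I^{-1/q}s^\beta[V]_m. \tag{15}$$

Together, (12), (14), and (15) give

$$[(PV)\circ\pi_m]_m\le C\big(D^{-\beta}+D^{-\gamma}+D^2I^{-1/q}\big)[V]_m+M\omega.$$

Take for $D$ a sufficiently large power of $2|U|$, and then take $C_0$ in (5) sufficiently large. Both exponents depend only on $n,r,L,\beta$. This proves (11). Q.E.D.

## IV. Convergence Results

Our first error bound needs no further hypothesis. To remove the horizon from the error per stage, we use the following condition on the selected system.

### Assumption B

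*Every continuous solution of $W=RW$ is constant.*

The condition does not involve the reward, and it can be verified from reachability alone. Call a nonempty closed set *holdable* if at each of its points some control keeps the next state in the set with probability one. Call it *absorbing* if every control does so. The maximizers of a continuous solution $W$ form a holdable set, and its minimizers form an absorbing set. So Assumption B holds if every holdable set meets every absorbing set. In particular, it holds if every nonempty open set can be reached from every state with positive probability.

As an example on the circle, let one control have positive probabilities and nominal maps $\varphi(x)+w/I$. Here $\varphi$ is a diffeomorphism with $0<\varphi'<1/3$ on some arc. For large $I$ and small $\sigma$, every arc of a certain fixed length can be entered from every state in one step. Every shorter arc contains the image of an arc twice as long. Thus every arc is reachable, and Assumption B holds however strongly the other controls expand.

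*Proposition 2:* Let Assumptions A and (5) hold. Almost surely there is an $M$ such that, for every grid $G_m$, every admissible reward, and every finite horizon or discount factor,

$$\|J-\hat J\|+\|J-\tilde J\|\le MH^2\delta_m^\beta. \tag{16}$$

If the selected system also satisfies Assumption B, then $M$ can be chosen so that

$$\frac1H\big(\|J-\hat J\|+\|J-\tilde J\|\big)\le M\delta_m^\beta. \tag{17}$$

*Proof:* Let $m\le\infty$, and let $V$ be a finite horizon or discounted value function of $T_m$. We first show that

$$[V]_m\le M(1+\operatorname{osc}V),\qquad\|V-(RV)\circ\pi_m\|\le1. \tag{18}$$

For $V=T_m^N0$ we have $0\le V-T_m^{N-k}0\le k$. Iteration of (6) gives

$$[V]_m\le M\sum_{k\ge1}2^{1-k}(1+k+\operatorname{osc}V),$$

which is the first bound. The second follows from the case $k=1$ and $0\le g\le1$.

In the discounted case, apply (6) to the iterates $V_{k+1}=T_m(cV_k)$, $V_0=0$. They converge uniformly to $V$, and $[\cdot]_m$ is lower semicontinuous under uniform limits. This gives the first bound. The second follows from $0\le(1-c)V\le1$ and $0\le g\le1$.

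By (4), (18), A.1, and A.2, the values of $g(\cdot,u)+P_uV$ at $x$ and at $\pi_mx$ differ by at most $M(1+\operatorname{osc}V)\delta_m^\beta$. Let $\mu$ be the piecewise constant law that attains $T_mV$. Then

$$\|TV-T_mV\|+\|T_\mu V-T_mV\|\le M(1+\operatorname{osc}V)\delta_m^\beta. \tag{19}$$

The same estimate holds for $cV$.

The operators $T$ and $T_\mu$ are nonexpansive. Summing (19) over the stages, with discounting where appropriate, gives

$$\|J-\hat J\|+\|\tilde J-\hat J\|\le MH(1+\hat\omega)\delta_m^\beta. \tag{20}$$

Here $\hat\omega$ is the largest oscillation of the discretized cost-to-go functions. Since $\hat\omega\le H$, we obtain (16).

Now let Assumption B hold. We claim that there are $m_0$ and $M'$ such that

$$\operatorname{osc}V\le M'\quad\text{whenever }m_0\le m\le\infty\text{ and }V\in\mathcal B_m\text{ satisfies (18)}. \tag{21}$$

Otherwise there are indices $m_j\ge j$ and corresponding functions $V_j$ with $\operatorname{osc}V_j\ge j$. Put $W_j=(V_j-\min V_j)/\operatorname{osc}V_j$. By (4) and (18),

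$$|W_j(x)-W_j(x')|\le M(|x-x'|+\delta_{m_j})^\beta,\qquad\|W_j-(RW_j)\circ\pi_{m_j}\|\le1/j.$$

Choose a subsequence that converges on a countable dense subset of $S$. By the first inequality it converges uniformly to a continuous function $W$, and $\operatorname{osc}W=1$. By the second, $W=RW$. This contradicts Assumption B and proves (21).

For $m\ge m_0$, (17) follows from (20) and (21). For the finitely many other grids it holds after enlarging $M$, since its left side is at most two. Q.E.D.

Thus, under Assumption B, a grid of $O(\epsilon^{-n/\beta})$ points achieves accuracy $\epsilon$ per stage for all horizons and all admissible rewards at once.

## V. Infinite Horizon Problems with Average Cost Functionals

*Proposition 3:* Let Assumptions A and (5) hold. Almost surely the following statements are true.

1. For every admissible reward, $J^N/N$ as $N\to\infty$ and $(1-c)J_c$ as $c\to1$ converge uniformly to the same $\beta$-Hölder function $\lambda$. Moreover $\hat J/H\to\lambda$ uniformly whenever $H\to\infty$ and $H\delta_m^\beta\to0$.

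2. The function $\lambda$ is constant for every admissible reward if and only if Assumption B holds.

3. Under Assumption B there are $m_0$ and $M$, independent of the admissible reward, with the following properties. The equation $\lambda+h=Th$ has a $\beta$-Hölder solution $h$. For $m\ge m_0$, the discretized equation
$$\hat\lambda+\hat h=T_m\hat h \tag{22}$$
has a solution with $\hat\lambda$ a scalar. Every such solution satisfies $|\lambda-\hat\lambda|\le M\delta_m^\beta$. In the original system, the piecewise constant law $\mu$ that attains $T_m\hat h$ satisfies, from every initial state,
$$\liminf_{N\to\infty}\frac1N\,E\sum_{k=0}^{N-1}g(x_k,\mu(x_k))\ge\lambda-M\delta_m^\beta. \tag{23}$$

*Proof:* By (4) and (18), the functions $v_c=(1-c)J_c$ have a common $\beta$-Hölder bound. Let $v$ be any uniform limit point as $c\to1$. The second inequality in (18) gives $v=Rv$. Hence $T(V+tv)\le TV+tv$ for all $V$ and all $t\ge0$.

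Given $\epsilon>0$, choose $c$ with $\|v_c-v\|\le\epsilon$, and put $V=cJ_c\ge0$. Then $TV=V+v_c\le V+v+\epsilon$. By induction, $J^N\le T^NV\le V+N(v+\epsilon)$. It follows that

$$\limsup_{N\to\infty}\ \max_x\,[J^N(x)/N-v(x)]\le0. \tag{24}$$

Summation by parts, applied to the rewards of any policy, gives

$$v_c\le\sum_{N\ge1}(1-c)^2Nc^{N-1}\,\frac{J^N}{N}, \tag{25}$$

where the weights sum to one. By (24) and (25), every limit point of $v_c$ is at most $v$. Since $v$ was an arbitrary limit point, there is only one. We call it $\lambda$.

Suppose that for arbitrarily large $N$ there is an $x$ with $J^N(x)/N\le\lambda(x)-2\epsilon$. Then $J^{N'}(x)/N'\le\lambda(x)-\epsilon$ for $N\le N'\le(1+\epsilon)N$. For $c=1-1/N$, the total weight of these $N'$ in (25) stays bounded away from zero. In view of (24), this contradicts the uniform convergence of $v_c$. Thus $J^N/N\to\lambda$ uniformly. The assertion about $\hat J$ follows from (16), and part 1 is proved.

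Let Assumption B hold, and let $m_0\le m\le\infty$. Subtract from each discounted value function of $T_m$ its minimum. By (21) the resulting functions are uniformly bounded. They lie in a finite-dimensional space if $m<\infty$, and they are equicontinuous if $m=\infty$. Passing to a limit along a sequence $c\to1$ gives a solution of (22).

For $m=\infty$ the solution $h$ is $\beta$-Hölder, and $J^N$ stays within $\operatorname{osc}h$ of $N$ times the corresponding scalar. So $\lambda$ is constant and equals that scalar.

Now take any solution of (22) for finite $m\ge m_0$. Evaluating (22) at a maximizer and a minimizer of $\hat h$ shows that $0\le\hat\lambda\le1$. With (6), this shows that $\hat h$ satisfies (18), and hence (19) and (21). Therefore

$$\|T\hat h-\hat\lambda-\hat h\|+\|T_\mu\hat h-\hat\lambda-\hat h\|\le M\delta_m^\beta.$$

Iterate $N$ times, divide by $N$, and let $N\to\infty$. This gives the bound on $|\lambda-\hat\lambda|$ and (23), so part 3 is proved.

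It remains to prove the necessity in part 2. Let $W$ be a nonconstant continuous solution of $W=RW$. The reward $g(x,u)=W(x)$ has $J^N=NW$. A Lipschitz reward within $\operatorname{osc}W/3$ of $W$ therefore has a nonconstant limit, and rescaling makes it admissible. Q.E.D.

Two examples show that neither the exceptional set nor a lower bound on $I$ can be dispensed with. Both have one control, equal probabilities, and dyadic grids with rounding to a nearest point.

*Example 1:* On the circle let $I$ be any power of two, and let

$$f_w(x)=2x+w/I,\qquad g(x)=\frac{1+\cos2\pi Ix}{2\pi I}.$$

These maps are Lipschitz and noncollapsing with $L=2$. Assumption B holds, because $P^kW$ has period $2^{-k}$.

Along every trajectory, $Ix_k=2^kIx_0$ modulo one. Every sufficiently fine dyadic grid is invariant, so the discretized average reward is $1/(\pi I)$ from every state. The true average reward from $x_0=1/(3I)$ is $1/(4\pi I)$. Thus convergence can fail for individual systems, however large $I$ is.

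*Example 2:* On $[0,1]$ let $g(x)=x$, and let $\Lambda\ge2$. Let all the nominal maps equal one $C^1$ map into $(0,1)$ whose derivative lies in $[1/2,2\Lambda]$ and equals $2\Lambda$ at a fixed point. In every $C^1$-close system the maps are increasing, and $f_1$ has a fixed point $x^*$ with $f_1'\ge\Lambda$ on some interval $[x^*,x^*+a]$.

The function $J_c$ is increasing, and its increments are at least those of $g$. Keeping only the term $w=1$ in the dynamic programming equation $j$ times gives

$$J_c(x^*+\Lambda^{-j}a)-J_c(x^*)\ge(c/I)^ja.$$

An error of order $\delta_m^\beta$ on all dyadic grids would make $J_c$ $\beta$-Hölder, which requires $I\ge c\Lambda^\beta$. Here $L$ is of order $\Lambda$. So the threshold (5) must grow at least like $L^\beta$, even for a statement about almost every system.

This example limits only the order of convergence. We do not know whether two disturbance values suffice for convergence that is uniform in the horizon, for almost every system satisfying Assumptions A and B.
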